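\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{tikz}
\usetikzlibrary{arrows}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}

\tikzset{>=stealth', args/.style={circle,draw=black,minimum size=0.7cm}}

\newcommand{\AF}{\mathsf{AF}}
\newcommand{\A}{\mathsf{A}}
\newcommand{\R}{\mathsf{R}}
\newcommand{\adm}{\mathsf{adm}}
\newcommand{\co}{\mathsf{co}}
\newcommand{\gr}{\mathsf{gr}}
\newcommand{\stb}{\mathsf{st}}
\newcommand{\pr}{\mathsf{pr}}
\newcommand{\sa}{\mathsf{sa}}
\newcommand{\IS}{\mathsf{IS}}
\newcommand{\ISu}{\mathsf{IS}^{\not\leftarrow}}
\newcommand{\ISn}{\mathsf{IS}^{\not\leftrightarrow}}
\newcommand{\ISc}{\mathsf{IS}^{\leftrightarrow}}

\title{A short proof of the serialisation theorem\\ for finite argumentation frameworks}
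\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Thimm \cite{Thimm22} showed that the admissible sets of a finite argumentation framework are exactly the sets obtained by repeatedly choosing an initial set and passing to the reduct. He also showed that suitable rules for choosing and stopping yield the complete, preferred, stable, strongly admissible, and grounded semantics. We give one short, self-contained proof of these six characterisations and of their recursive forms. By forming the reduct in two deletions, neither of which affects admissibility, we identify the construction with an upward walk in the Hasse diagram of the admissible sets. The same observation gives short proofs that the ideal and the semi-stable semantics have no such characterisation.
\end{abstract}

\section{Introduction}
An \emph{abstract argumentation framework} \cite{Dung95} represents a debate as a directed graph of arguments and attacks. Most of its classical semantics select certain \emph{admissible} sets, i.\,e., sets without internal conflict that answer every attack on them. Xu and Cayrol \cite{Xu16,Xu18} proposed to assemble such sets from the minimal non-empty ones, which they called \emph{initial sets}. Thimm \cite{Thimm22} combined this proposal with the \emph{reduct} of Baumann, Brewka, and Ulbricht \cite{BBU20a}: one accepts an initial set, discards it along with everything it attacks, and repeats. His main result, which we call the \emph{serialisation theorem}, describes six semantics of finite frameworks by this process. It has since been used to study principles \cite{BT22}, equivalence \cite{BST24}, and explanations \cite{BT25a}, and it has been carried over to abstract dialectical frameworks \cite{BT25b}.

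The proof in \cite{Thimm22} is elementary, but it has many parts. Admissible sets are handled by tracing attackers and defenders into the reduct and back, and a similar argument is made again for preferred semantics. Grounded semantics takes one induction and the fact that a least complete extension exists. Strong admissibility takes two more inductions and a theorem of Caminada and Dunne \cite{CD19}. Five recursive characterisations then receive a proof each. Some of this work can be replaced by the \emph{modularization} property of Baumann, Brewka, and Ulbricht \cite{BBU20b} and their descriptions of the classical semantics by reducts. That property contains the core of the theorem, however, and needs its own proof. Dvo\v{r}\'ak et al.\ \cite[Lemma~4.4, Theorem~4.6]{DKUW22} give one, in the more general setting of collective attacks, by checking conflict-freeness and defence separately in each direction.

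In this paper we avoid these separate checks. Once the arguments attacked by an admissible set $S$ are deleted, the members of $S$ are isolated, and so they can be deleted too. Neither deletion matters for the admissibility of a set that extends $S$ by remaining arguments. Consequently, accepting an initial set of the reduct means moving from $S$ to an admissible set immediately above it, and in a finite ordered set such moves lead from the least element to every other one. The theorem is Thimm's and the statement of our Lemma~\ref{lem:delete} is the known modularization property. What we contribute is the argument, which relies on no external result:
\begin{enumerate}
	\item We identify the initial sets of a reduct with covers among the admissible sets (Section~\ref{sec:initial}).
	\item We deduce the serialisation theorem in full, namely Theorems~1--7 and Corollaries~1--6 of \cite{Thimm22} (Section~\ref{sec:serial}).
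	\item We obtain the accompanying Theorems~8--10 of \cite{Thimm22}, on ideal and semi-stable semantics, by the same means (also Section~\ref{sec:serial}).
\end{enumerate}
Notation is fixed in Section~\ref{sec:aa}, and Section~\ref{sec:discussion} reviews what has been saved. The serialisation theorem is proved in the main text. Two auxiliary proofs for item~3 are deferred to the appendix.

\section{Abstract Argumentation}\label{sec:aa}
A \emph{framework} is a pair $\AF=(\A,\R)$, where $\A$ is a finite set of arguments and $\R\subseteq\A\times\A$. We read $(a,b)\in\R$ as ``$a$ attacks $b$''. For $E\subseteq\A$, let $E^+$ be the set of arguments attacked by some member of $E$, and let $E^-$ be the set of arguments that attack some member of $E$. The set $E$ is \emph{conflict-free} if $E^-\cap E=\emptyset$, and it \emph{defends} $a$ if $\{a\}^-\subseteq E^+$. It is \emph{admissible} if it is conflict-free and defends its members. These two requirements amount to the single inclusion
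\begin{equation}\label{eq:adm}
	E^-\subseteq E^+\setminus E.
\end{equation}
We write $\adm(\AF)$ for the family of admissible sets, ordered by inclusion. Its least element is $\emptyset$. An admissible set $E$ is called
\begin{itemize}
	\item \emph{complete} ($\co$) if it contains every argument it defends,
	\item \emph{grounded} ($\gr$) if it is minimal among the complete sets,
	\item \emph{preferred} ($\pr$) if it is maximal among the admissible sets,
	\item \emph{stable} ($\stb$) if $E\cup E^+=\A$,
	\item \emph{strongly admissible} ($\sa$) if each $a\in E$ has a \emph{witness} in $E$, by which we mean a strongly admissible subset of $E\setminus\{a\}$ that defends $a$,
	\item \emph{semi-stable} if no admissible $D$ satisfies $E\cup E^+\subsetneq D\cup D^+$,
	\item \emph{ideal} if it is maximal among the admissible sets that lie in every preferred set.
\end{itemize}
The definition of strong admissibility is a recursion on $|E|$, and $\emptyset$ satisfies it vacuously. For a semantics $\sigma$, the sets of the corresponding kind are its \emph{extensions}, and they form the family $\sigma(\AF)$.

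\section{Initial Sets as Covers}\label{sec:initial}
For admissible sets $S\subsetneq E$, we say that $E$ \emph{covers} $S$ if no admissible set lies strictly between them. The covering pairs are the edges of the Hasse diagram of $\adm(\AF)$.

\begin{definition}[\cite{Xu16,Thimm22}]
	An \emph{initial set} is a minimal non-empty admissible set, i.\,e., a cover of $\emptyset$. An initial set $S$ is \emph{unattacked} if $S^-=\emptyset$, \emph{challenged} if $S^-$ meets some initial set, and \emph{unchallenged} otherwise.
\end{definition}
We write $\IS(\AF)$ for the family of all initial sets, and $\ISu(\AF)$, $\ISn(\AF)$, $\ISc(\AF)$ for the unattacked, unchallenged, and challenged ones. An argument without attackers forms an admissible set by itself, so $\ISu(\AF)$ consists exactly of the singletons of such arguments.

\begin{definition}[\cite{BBU20a}]
	The \emph{reduct} $\AF^S$ of $\AF$ by $S\subseteq\A$ is obtained by deleting the arguments in $S\cup S^+$, along with all attacks that involve them.
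\end{definition}

The next lemma is modularization together with its converse, cf.\ \cite{BBU20b} and \cite[Theorem~4.6]{DKUW22}. We prove it by deleting $S^+$ first and $S$ second.

\begin{lemma}\label{lem:delete}
	Let $S$ be admissible in $\AF$. Then $T\mapsto S\cup T$ is an order isomorphism from $\adm(\AF^S)$ onto $\{E\in\adm(\AF)\mid S\subseteq E\}$.
\end{lemma}
\begin{proof}
	A conflict-free superset of $S$ avoids $S^+$. It therefore suffices to take $E=S\cup T$ with $T\subseteq\A\setminus(S\cup S^+)$, and to show that $E$ is admissible in $\AF$ if and only if $T$ is admissible in $\AF^S$.

	Delete $S^+$ from the framework. These arguments lie in $E^+\setminus E$, so deleting them does not change whether \eqref{eq:adm} holds. As $S^-\subseteq S^+$, the members of $S$ are now isolated. Delete them from the framework and from $E$, which changes neither side of \eqref{eq:adm}. What remains is the set $T$ in $\AF^S$.
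\end{proof}

We can now describe the initial sets of a reduct within the original framework.

\begin{proposition}\label{prop:cover}
	Let $S$ be admissible in $\AF$ and let $T\subseteq\A\setminus S$.
	\begin{enumerate}
		\item $T\in\IS(\AF^S)$ if and only if $S\cup T$ is admissible and covers $S$.
		\item $T\in\ISu(\AF^S)$ if and only if $T=\{a\}$ for an argument $a$ defended by $S$.
	\end{enumerate}
\end{proposition}
\begin{proof}
	The isomorphism of Lemma~\ref{lem:delete} maps the covers of $\emptyset$ onto the covers of $S$, which is item~1. For item~2, let $a\notin S$. Then $a$ is an unattacked argument of $\AF^S$ exactly if none of its attackers is in $S$ and all of them are in $S\cup S^+$. Since $S\cap S^+=\emptyset$, this says that $\{a\}^-\subseteq S^+$.
\end{proof}

\begin{example}\label{ex:running}
	Figure~\ref{fig:running} shows a framework $\AF_0$ and its seven admissible sets. Take $S=\{a\}$. Deleting $S^+=\{b\}$ isolates $a$, and deleting $a$ leaves the mutual attack between $c$ and $d$. The initial sets $\{c\}$ and $\{d\}$ of this reduct correspond to the covers $\{a,c\}$ and $\{a,d\}$ of $S$.
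\end{example}

\begin{figure}[t]
\begin{center}
\begin{tikzpicture}
	\node[args] (a) at (0,1) {$a$};
	\node[args] (b) at (1.4,1) {$b$};
	\node[args] (c) at (2.8,1) {$c$};
	\node[args] (d) at (4.2,1) {$d$};
	\path (a) edge[->,bend left] (b);
	\path (b) edge[->,bend left] (a);
	\path (b) edge[->] (c);
	\path (c) edge[->,bend left] (d);
	\path (d) edge[->,bend left] (c);

	\node (e) at (8.3,0) {$\emptyset$};
	\node (sa) at (7,1) {$\{a\}$};
	\node (sd) at (8.3,1) {$\{d\}$};
	\node (sb) at (9.6,1) {$\{b\}$};
	\node (ac) at (6.35,2) {$\{a,c\}$};
	\node (ad) at (7.65,2) {$\{a,d\}$};
	\node (bd) at (8.95,2) {$\{b,d\}$};
	\draw (e)--(sa) (e)--(sd) (e)--(sb) (sa)--(ac) (sa)--(ad) (sd)--(ad) (sd)--(bd) (sb)--(bd);
\end{tikzpicture}
\end{center}
\caption{The framework $\AF_0$ (left) and the Hasse diagram of $\adm(\AF_0)$ (right).}
\label{fig:running}
\end{figure}

\section{Characterising Semantics through Chains of Covers}\label{sec:serial}
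We first recall the construction of \cite{Thimm22}. A \emph{selection function} $\alpha$ assigns to three families $X,Y,Z$ of sets of arguments a subfamily of $X\cup Y\cup Z$. We abbreviate
\[
	\alpha[\AF]=\alpha\bigl(\ISu(\AF),\ISn(\AF),\ISc(\AF)\bigr).
\]
A \emph{state} is a pair of a framework and a set of arguments, and a \emph{termination function} $\beta$ maps states to $\{0,1\}$. The \emph{transitions} for $\alpha$ are
\[
	(\AF,S)\longrightarrow(\AF^T,S\cup T)\qquad\text{for } T\in\alpha[\AF].
\]
An \emph{$\alpha$-run} of $\AF$ is a finite, possibly empty, sequence of transitions starting at $(\AF,\emptyset)$. Its \emph{result} is the second component of its last state, and the run is \emph{accepted} if $\beta$ has the value $1$ on that state.

\begin{definition}[\cite{Thimm22}]
	A semantics $\sigma$ is \emph{serialisable} with $\alpha$ and $\beta$ if, for every framework $\AF$, the results of the accepted $\alpha$-runs are exactly the members of $\sigma(\AF)$.
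\end{definition}

If $T$ is a set of arguments of $\AF^S$, then $(\AF^S)^T=\AF^{S\cup T}$, because both arise from $\AF$ by deleting $S\cup S^+\cup T\cup T^+$. Every state of a run thus has the form $(\AF^E,E)$, and we may regard a run as a chain
\begin{equation}\label{eq:chain}
	\emptyset=E_0\subsetneq E_1\subsetneq\dots\subsetneq E_n
	\qquad\text{with } E_i\setminus E_{i-1}\in\alpha[\AF^{E_{i-1}}].
\end{equation}
Only two selection functions are needed: $\alpha_{\adm}(X,Y,Z)=X\cup Y\cup Z$ offers every initial set, and $\alpha_{\gr}(X,Y,Z)=X$ offers the unattacked ones.

\begin{theorem}[Serialisation theorem \cite{Thimm22}]\label{th:main}
	On finite frameworks, each of the following semantics $\sigma$ is serialisable with the functions $\alpha$ and $\beta$ in its row.
	\begin{center}
	\renewcommand{\arraystretch}{1.2}
	\begin{tabular}{|l|l|l|}
		\hline
		$\sigma$ & $\alpha$ & $\beta(\AF,S)=1$ if and only if\\
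		\hline\hline
		$\adm$ & $\alpha_{\adm}$ & (no condition)\\
		$\pr$ & $\alpha_{\adm}$ & $\IS(\AF)=\emptyset$\\
		$\co$ & $\alpha_{\adm}$ & $\ISu(\AF)=\emptyset$\\
		$\stb$ & $\alpha_{\adm}$ & $\AF=(\emptyset,\emptyset)$\\
		\hline
		$\sa$ & $\alpha_{\gr}$ & (no condition)\\
		$\gr$ & $\alpha_{\gr}$ & $\ISu(\AF)=\emptyset$\\
		\hline
	\end{tabular}
	\end{center}
\end{theorem}
\begin{proof}
	\emph{The first four rows.} By Proposition~\ref{prop:cover}(1), the $\alpha_{\adm}$-runs are exactly the chains in $\adm(\AF)$ that start at $\emptyset$ and in which each set covers its predecessor. So every result is admissible. Every admissible $E$ is a result, as a longest chain of admissible sets from $\emptyset$ to $E$ shows. Moreover, for admissible $E$, Proposition~\ref{prop:cover} and the definition of the reduct give
	\begin{alignat*}{2}
		\IS(\AF^E)=\emptyset &\iff E\text{ has no cover} &&\iff E\in\pr(\AF),\\
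		\ISu(\AF^E)=\emptyset &\iff E\text{ defends no }a\notin E &&\iff E\in\co(\AF),\\
		\AF^E=(\emptyset,\emptyset) &\iff E\cup E^+=\A &&\iff E\in\stb(\AF).
	\end{alignat*}

	\emph{The last two rows.} An $\alpha_{\gr}$-run is an $\alpha_{\adm}$-run, so it visits only admissible sets. By Proposition~\ref{prop:cover}(2), its possible steps from $S$ are to the sets $S\cup\{a\}$ where $a\notin S$ and $S$ defends $a$. Such a step preserves strong admissibility: $S$ is a witness for $a$, and the older members keep their witnesses. So every result is strongly admissible. The rest follows from one observation.
	\begin{itemize}
		\item[$(*)$] If $E$ is strongly admissible and $C\subseteq\A$ contains every member of $E$ that $C$ defends, then $E\subseteq C$.
	\end{itemize}
	Otherwise, choose $D$ minimal among the strongly admissible subsets of $E$ not contained in $C$, and choose $a\in D\setminus C$. By minimality, a witness for $a$ in $D$ lies in $C$. Hence $C$ defends $a$, and so $a\in C$, a contradiction.

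	Given a strongly admissible $E$, continue an $\alpha_{\gr}$-run inside $E$ for as long as possible. Its result $C\subseteq E$ satisfies the hypothesis of $(*)$, so $C=E$. This proves the row for $\sa$. In the row for $\gr$, the accepted runs are those that cannot be continued, and by finiteness there is one. The result of any such run is strongly admissible, and it is complete by the second equivalence above. By $(*)$ it lies in every complete set $C$. It is therefore the unique grounded extension.
\end{proof}

The six recursive characterisations of \cite[Theorem~1, Corollaries~2--6]{Thimm22} follow together.

\begin{corollary}\label{cor:recursive}
	Let $\sigma,\alpha,\beta$ form a row of Theorem~\ref{th:main}. Then $E\in\sigma(\AF)$ if and only if
	\begin{itemize}
		\item $E=\emptyset$ and $\beta(\AF,\emptyset)=1$, or
		\item $E=S\cup T$ for some $S\in\alpha[\AF]$ and $T\in\sigma(\AF^S)$.
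	\end{itemize}
	In particular, a non-empty set is admissible if and only if it is the union of an initial set $S$ and an admissible set of $\AF^S$.
\end{corollary}
\begin{proof}
	Neither the choices offered by $\alpha$ nor the value of $\beta$ depend on the second component of a state. So the accepted runs of $\AF$ are the empty run, if $\beta(\AF,\emptyset)=1$, and the runs that choose some $S\in\alpha[\AF]$ and then make the choices of an accepted run of $\AF^S$.
\end{proof}

Writing $S_i=E_i\setminus E_{i-1}$ in \eqref{eq:chain} turns the first row of Theorem~\ref{th:main} into \cite[Corollary~1]{Thimm22}.

\begin{corollary}\label{cor:sequence}
	A set is non-empty and admissible if and only if it is a disjoint union $S_1\cup\dots\cup S_n$ with $n\geq 1$ and $S_i\in\IS(\AF^{S_1\cup\dots\cup S_{i-1}})$ for $i=1,\dots,n$.
\end{corollary}

We turn to the limits of the construction. A chain of admissible sets can reach an initial set only in a single step, which gives the following test.

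\begin{lemma}\label{lem:test}
	Let $\sigma$ be serialisable. Suppose that $\AF$ and $\AF'$ have the same initial sets of each of the three types, and that $S$ is one of them with $\AF^S=(\AF')^S$. Then $S\in\sigma(\AF)$ if and only if $S\in\sigma(\AF')$.
\end{lemma}

\begin{theorem}[{\cite[Theorems~8 and~9]{Thimm22}}]\label{th:negative}
	Neither the ideal nor the semi-stable semantics is serialisable.
\end{theorem}
The next two examples prove the theorem by showing that both semantics fail the test.

\begin{example}\label{ex:ideal}
	Let $\AF_0'$ arise from $\AF_0$ in Figure~\ref{fig:running} by adding the attack $(c,c)$. Its admissible sets are those of $\AF_0$ except $\{a,c\}$. In both frameworks, the initial sets are the challenged sets $\{a\}$ and $\{b\}$ and the unchallenged set $\{d\}$. In both, the reduct by $\{d\}$ is the mutual attack between $a$ and $b$. The preferred extensions of $\AF_0'$ are $\{a,d\}$ and $\{b,d\}$, so $\{d\}$ is ideal in $\AF_0'$. It is not ideal in $\AF_0$, where $\{a,c\}$ is preferred.
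\end{example}

\begin{example}\label{ex:semi}
	We use two of the three frameworks of \cite[Example~8]{Thimm22}. Let $\AF_1$ have the arguments $a,b,c$ and the attacks $(a,b)$, $(b,a)$, $(c,c)$, and let $\AF_1'$ have the further attack $(b,c)$. In both frameworks, the only non-empty admissible sets are the challenged initial sets $\{a\}$ and $\{b\}$, and the reduct by $\{a\}$ is the self-attacking argument $c$. The set $\{a\}$ is semi-stable in $\AF_1$. It is not semi-stable in $\AF_1'$, where $\{b\}$ is stable and $\{a\}$ is not.
\end{example}

The counterexample for ideal semantics in \cite{Thimm22} has six arguments, and its analysis takes $\alpha$ to treat two unchallenged initial sets alike. Example~\ref{ex:ideal} has four arguments and needs no such assumption.

Proposition~\ref{prop:cover} also yields Thimm's comparison of the ideal extension with the runs that exhaust the unattacked and unchallenged initial sets.

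\begin{theorem}[{\cite[Theorem~10]{Thimm22}}]\label{th:ideal}
	Let $E$ be the result of a run of $\AF$ such that $\ISu(\AF^E)\cup\ISn(\AF^E)=\emptyset$. Then $E$ lies in a preferred extension and contains the ideal extension.
\end{theorem}

\section{Discussion}\label{sec:discussion}
Our proof compares admissibility in a framework and in its reduct only once, in Lemma~\ref{lem:delete}. Each of the two deletions there is an equivalence for the single condition \eqref{eq:adm}. This removes the need to treat the two directions separately, to treat conflict-freeness apart from defence, or to ask which part of a set supplies a given defender. The first four rows of Theorem~\ref{th:main} are then read off from Proposition~\ref{prop:cover}. For the last two, the same observation $(*)$ replaces both the appeal to \cite{CD19} and the appeal to the existence of a least complete extension. The recursive characterisations need no argument specific to a semantics.

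Several facts that appear along the way are known in their own right. The descriptions of preferred, complete, and stable extensions by their reducts go back to \cite{BBU20b}, see also \cite[Proposition~4.7]{DKUW22}. A stepwise description of strongly admissible sets was given by Baumann, Linsbichler, and Woltran \cite{BLW16}. Observation $(*)$ is a variant of the familiar fact that these sets lie in the grounded extension \cite{BG07,CD19}. None of these results is assumed above.

We have not addressed the results of \cite{Thimm22} on strongly connected components and computational complexity, on which the serialisation theorem does not depend. The deletion argument also uses that attacks come from single arguments. With collective attacks, a member of $S$ may still take part in an attack after $S^+$ has been deleted, so our proof does not replace those of \cite{DKUW22,BT25b} in their more general settings.

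\section*{Appendix A. Remaining proofs}

\begin{proof}[Proof of Lemma~\ref{lem:test}]
	Let $\sigma$ be serialisable with $\alpha$ and $\beta$. Every $\alpha$-run is an $\alpha_{\adm}$-run and hence a strictly increasing chain of admissible sets. As $S$ covers $\emptyset$, the only such chain from $\emptyset$ to $S$ has one step. Thus $S\in\sigma(\AF)$ if and only if $S\in\alpha[\AF]$ and $\beta(\AF^S,S)=1$. The same holds for $\AF'$, and by hypothesis $\alpha[\AF]=\alpha[\AF']$ and $\AF^S=(\AF')^S$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:ideal}]
	Let $I$ be the ideal extension. Every admissible set lies in a preferred extension, which also contains $I$. So the union of $I$ with any admissible set is conflict-free. As $E$ is admissible, the first claim follows. Furthermore, $E\cup I$ is admissible, because it is conflict-free and both parts defend their members.

	Suppose that $I\not\subseteq E$. Then $E$ has a cover $E\cup T$ with $T\subseteq I\setminus E$, and $T\in\IS(\AF^E)$ by Proposition~\ref{prop:cover}. By hypothesis $T$ is challenged, so a member of some $T'\in\IS(\AF^E)$ attacks a member of $T$. The set $E\cup T'$ is admissible, again by Proposition~\ref{prop:cover}, but its union with $I$ is not conflict-free. This is a contradiction.
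\end{proof}

\end{document}
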